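# A sieve bootstrap that calibrates every test of linearity for time series with regular innovation densities

Claude

*Autonomous unpublished manuscript*

Tests of linearity are often calibrated by the autoregressive sieve bootstrap, whose validity has to be checked for each class of statistics. We construct a conditional sieve bootstrap whose resamples, together with the data, are within vanishing total variation distance of an exchangeable sequence. Every measurable statistic therefore gives a test of asymptotically exact level. This holds for each two-sided linear process whose transfer function has no zero on the unit circle, whose coefficients satisfy $\sum|j|^\beta|\psi_j|<\infty$, and whose innovations have four moments and an unknown density with a mildly regular score function. With suitable tuning, any $\beta>2$ suffices for smooth scores; rougher scores need larger $\beta$. The process need not be Gaussian, causal or invertible.

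For asymptotically linear statistics we find the local power, and a suitable statistic attains the semiparametric power envelope. We also give a statistic that is consistent against all ergodic processes with finite variance outside the weak closure of the linear processes.

*Keywords:* adaptive estimation; exchangeability; linear process; non-minimum phase; sieve bootstrap; surrogate data; test of linearity; total variation

## 1. Introduction

The sieve bootstrap of Kreiss (1992) and Bühlmann (1997) fits a long autoregression and resamples its residuals. One of its natural uses is to test the hypothesis that a stationary series is linear,

$$X_t=\mu+\sum_{j\in\mathbb Z}\psi_j\varepsilon_{t-j},\qquad \varepsilon_t\ \text{i.i.d. with density } g, \tag{1.1}$$

where the filter and the density are both unknown. Linearity can fail in many ways, so the statistics in use are varied and often irregular. Those of Hjellvik and Tjøstheim (1995), for example, are built from kernel estimates.

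Finding critical values for such statistics was the motivation of Bickel and Bühlmann (1999). For causal invertible processes they proved a weak mixing property of a smoothed sieve bootstrap, and deduced a functional central limit theorem which covers differentiable functionals of the empirical measure. Later work has also proceeded by classes of statistics. Doukhan and Neumann (2008) developed the weak dependence approach, and Berg *et al.* (2010) treated a bispectral test. Kreiss *et al.* (2011) showed that, for smooth statistics, the sieve bootstrap imitates a causal companion autoregression. It can therefore fail for non-Gaussian processes (1.1) that are not causal and invertible.

Resampling from a fitted model cannot calibrate all statistics. For the lag-one sample autocorrelation, the bootstrap distribution is centred at the observed value and the p-value tends to $1/2$. See Theiler and Prichard (1996) and Robins *et al.* (2000) for this effect, and Barber and Janson (2022) for a parametric example where the level is exceeded.

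All statistics are calibrated if the resamples are exchangeable with the data. For circular Gaussian processes, the Fourier surrogates of Theiler *et al.* (1992) achieve this by conditioning on a sufficient statistic (Chan 1997). For parametric models, Barber and Janson (2022) obtain approximate exchangeability by conditioning on a perturbed maximum likelihood estimate, and Bhaduri *et al.* (2025) by conditioning on posterior draws. These results do not cover (1.1), which has two infinite-dimensional parameters and a likelihood of unknown form.

We give a resampling scheme that is asymptotically exchangeable under (1.1), provided that the filter is non-degenerate and decays at a polynomial rate and that $g$ is mildly regular (Theorem 3.1). It calibrates every test of linearity with no analysis of the test statistic. Exchangeability alone would be worthless, since exact copies of the data have it. We therefore show that the scheme also attains the semiparametric bound on local power (Theorem 4.1) and yields an omnibus test (Theorem 4.2).

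Several ingredients are borrowed. Randomizing an estimate to restore the law of the errors goes back to Durbin (1961). Adjusting simulated data until they reproduce the observed estimate is the idea of Engen and Lillegård (1997); Awan and Cai (2020) use it with efficient estimators in parametric models. Our filters are a two-sided form of Bloomfield's (1973) exponential model. We estimate them adaptively, in the tradition of Bickel (1982), Kreiss (1987) and Gassiat (1993). The main new step is Lemma 5.5. It converts a first-order expansion of a locally equivariant estimator into a total variation bound, with a constant that does not depend on the dimension of the sieve.

## 2. The conditional sieve bootstrap

Write the sample of size $n$ as $\mathbf X=(D,Y)$, where

$$D=(X_{1-m},\dots,X_0),\qquad Y=(X_1,\dots,X_N),\qquad m=\lceil n/\log n\rceil,\quad N=n-m.$$

The short stretch $D$ is used for pilot estimates and is not resampled. The tuning parameters are

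$$p=\lceil n^{c_1}\rceil,\qquad L=n^{c_2},\qquad c_1,c_2>0,\quad c_1+c_2<1/4. \tag{2.1}$$

Put $\tau=(p/n)^{1/2}\log n$ and $\rho=\tau\log n$.

Let $J=\{j:0<|j|\le p\}$. For $a\in\mathbb R^J$ write $a(z)=\sum a_jz^j$. Let $|a|$ and $|a|_1$ be the Euclidean and $\ell^1$ norms, and let $|a|_*=\sum j^2|a_j|$. We call $a$ even if $a_{-j}=a_j$, and odd if $a_{-j}=-a_j$.

For $y\in\mathbb R^N$, indices are read modulo $N$. We write $\bar y$ for the mean, $y^\circ$ for the centred vector, $\|y\|_q=(N^{-1}\sum|y_t|^q)^{1/q}$, and $(Sy)_t=y_{t-1}$. Define

$$B_ay=a(S)y^\circ,\qquad T_a=\exp B_a,\qquad \Gamma_h(y)=\Big(\frac1N\sum_{t=1}^Nh(y^\circ_t)\,y^\circ_{t-j}\Big)_{j\in J}. \tag{2.2}$$

Thus $T_a$ keeps the mean and applies the circular filter $e^{a(S)}$ to the centred vector, and $T_aT_{a'}=T_{a+a'}$. The same notation is used for vectors of length $m$. Finally, $\mathcal S_L$ is the set of functions $h\in C^1(\mathbb R)$ such that $|h(0)|\le L$, $|h'|\le L$ and $h'$ is $L$-Lipschitz.

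Three pilot estimates are computed from $D$. Optimizers are chosen measurably.

**(P1)** If
$$\int_0^1\Big|\frac1m\sum_te^{isD^\circ_t}-\exp(-s^2\|D^\circ\|_2^2/2)\Big|\,ds\le\frac1{\log n},$$
let $V$ be the even subspace of $\mathbb R^J$. Otherwise let $V=\mathbb R^J$. Let $\Pi$ be the orthogonal projection onto $V$.

**(P2)** With $h_s(x)=e^{isx}$, let $\tilde\theta$ minimize $|a|_*$ among all $a\in V$ satisfying
$$|a|_*\le(\log n)^{1/2},\qquad \int_0^1|\Gamma_{h_s}(T_aD)|\,ds\le\tau .$$
If there is no such $a$, put $\tilde\theta=0$.

**(P3)** With $\tilde\varepsilon=T_{\tilde\theta}D^\circ$, let $\tilde\ell$ maximize $m^{-1}\sum_t\{2h'(\tilde\varepsilon_t)-h(\tilde\varepsilon_t)^2\}$ over $h\in\mathcal S_L$. Let $\tilde\kappa$ be the larger of $1+1/p$ and the product of this maximum with $\|\tilde\varepsilon\|_2^2$. Define a positive definite matrix $\tilde I$ by $(\tilde Ia)_j=\tilde\kappa a_j+a_{-j}$.

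Step (P1) is needed because the phase of the filter is identifiable only in the non-Gaussian case (Lii and Rosenblatt 1982). Step (P2) uses Bussgang-type equations, familiar from blind deconvolution (Godfrey and Rocca 1981). Step (P3) estimates $-g'/g$ by the criterion of Cox (1985).

For $y\in\mathbb R^N$ let $A(y)$ be the solution $a$ of

$$\Pi\,\Gamma_{\tilde\ell}(T_ay)=0,\qquad a\in V,\quad |a|\le\rho, \tag{2.3}$$

if there is exactly one, and let $A(y)=0$ otherwise. We call $R(y)=T_{A(y)}y$ the rewhitened version of $y$. The bootstrap has three steps.

**(1)** Estimate the whitening filter by $\hat\theta=\tilde\theta+A(T_{\tilde\theta}Y)$.

**(2)** Draw a single centred Gaussian vector $\eta\in V$ with covariance $(N\tilde I)^{-1}$ on $V$. Form the perturbed residuals $U=T_{\hat\theta+\eta}Y$.

**(3)** Let $\pi_1,\pi_2,\dots$ be independent uniform permutations of the coordinates in $M=\{p+1,\dots,N-p\}$. Put
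$$\mathbf X^{*b}=\big(D,\ T_{-\hat\theta}R(\pi_bU)\big),\qquad b=1,2,\dots$$

Given a statistic $t_n:\mathbb R^n\to\mathbb R$ and $\nu$ resamples, let $t^0=t_n(\mathbf X)$ and $t^b=t_n(\mathbf X^{*b})$. With an independent uniform variable $u$ on $[0,1]$ to break ties, the p-value is

$$\mathrm{pv}=\frac{\#\{0\le b\le\nu:t^b>t^0\}+u\,\#\{0\le b\le\nu:t^b=t^0\}}{\nu+1}. \tag{2.4}$$

The following special case illustrates the results of Section 3.

**Corollary 2.1.** *Let $\{X_t\}$ be a stationary ARMA process whose autoregressive and moving-average polynomials have no zeros on the unit circle. Suppose that the innovations are i.i.d. with mean zero, finite fourth moment and an absolutely continuous density $g$, and that $g'/g$ is the sum of a Lipschitz function and a function of bounded variation. Take $c_1=1/16$ and $c_2=1/6$. Then $\mathbb P[\mathrm{pv}\le\alpha]\to\alpha$ for all $\alpha\in[0,1]$, all sequences of measurable statistics and all sequences $\nu=\nu(n)$.*

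## 3. Exchangeability property of the conditional sieve bootstrap

### 3.1. Distance to exchangeability

Let $d_{TV}$ be the total variation distance between the laws of two random elements, that is, the largest difference of probabilities. We use the criterion of Barber and Janson (2022), applied to the whole infinite sequence of resamples:

$$\mathfrak e_n=\inf\, d_{TV}\big((\mathbf X,\mathbf X^{*1},\mathbf X^{*2},\dots),\ (\mathbf W^0,\mathbf W^1,\mathbf W^2,\dots)\big).$$

The infimum is over all exchangeable sequences of random vectors in $\mathbb R^n$.

For an exchangeable sequence, $t^0$ is a uniform draw from the unordered values $t^0,\dots,t^\nu$. In that case (2.4) is a randomized probability integral transform and is exactly uniform. Hence, in general,

$$\sup_{t_n,\ \nu,\ \alpha}\big|\mathbb P[\mathrm{pv}\le\alpha]-\alpha\big|\le\mathfrak e_n,\qquad d_{TV}(\mathbf X,\mathbf X^{*1})\le2\mathfrak e_n. \tag{3.1}$$

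### 3.2. Assumptions and main result

Write $\|\cdot\|_g$ for the norm of $L^2(g)$. We make the following assumptions.

- **(A1)** Model (1.1) holds, $\sum|j|^\beta|\psi_j|<\infty$, and $\Psi(z)=\sum\psi_jz^j$ has no zero on $|z|=1$.
- **(A2)** $E\varepsilon_0=0$ and $E\varepsilon_0^4<\infty$. The density $g$ is absolutely continuous. Its score $\ell=-g'/g$ satisfies $E[(1+\varepsilon_0^2)\ell(\varepsilon_0)^2]<\infty$ and, for some $\gamma>0$,
$$\inf_{h\in\mathcal S_L}\|h-\ell\|_g=O(L^{-\gamma})\qquad(L\to\infty).$$
- **(A3)** The exponents in (2.1) satisfy $1/(2\beta)<c_1<2\gamma c_2$.

Exponents satisfying (2.1) and (A3) exist exactly when $\beta>2+1/\gamma$.

**Example 3.1** *Smooth scores.* If $\ell'$ and $\ell''$ are bounded, then $\ell\in\mathcal S_L$ for large $L$. So $\gamma$ is arbitrary and any $\beta>2$ is allowed. This covers normal and logistic innovations, and Student innovations with more than four degrees of freedom.

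**Example 3.2** *Scores with jumps.* Let $\ell$ be a Lipschitz function plus a function of bounded variation, as for the Laplace density, and let $E\varepsilon_0^4<\infty$. Then $\ell$ grows at most linearly, so the moment condition holds and $g$ is bounded. Mollifying $\ell$ at width $w$ gives a function in $\mathcal S_{C/w^2}$ at distance $O(w^{1/2})$ from $\ell$. Thus $\gamma=1/4$ is allowed.

**Theorem 3.1.** *Assume (A1)–(A3). Then $\mathfrak e_n\to0$. In particular,*
$$\sup_{t_n,\ \nu,\ \alpha}\big|\mathbb P[\mathrm{pv}\le\alpha]-\alpha\big|\to0,$$
*where $t_n$ ranges over all measurable functions on $\mathbb R^n$.*

The proof is in Section 5. Corollary 2.1 follows from Example 3.2, since ARMA coefficients decay geometrically.

**Remark 3.1.** By (3.1), every distributional limit theorem for the data holds for a resample, unconditionally. No mixing property of the resample has to be verified.

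**Remark 3.2.** The convergence is uniform in the statistic, for each fixed process. We claim no uniformity in the process; see Bickel and Bühlmann (1996) for the obstacles to separating linear from nonlinear processes. Also, the resamples share the fitted filter. They are meant for testing the model and do not give confidence intervals for its parameters.

We shall use a normal form of (1.1). By the Wiener–Lévy theorem for weighted algebras (Gelfand *et al.* 1964), a function as in (A1) with winding number $k$ can be written as $\Psi(z)=cz^ke^{-\theta(z)}$. Here $\theta(z)=\sum_{j\ne0}\theta_jz^j$ has real coefficients with $\sum|j|^\beta|\theta_j|<\infty$. Rescaling and shifting the innovations does not affect (A2), so we may take

$$\Psi(z)=e^{-\theta(z)}. \tag{3.2}$$

If $g$ is Gaussian, we also take $\theta$ even. This is possible because the odd part of $\theta$ gives a filter of modulus one, which maps Gaussian white noise to Gaussian white noise.

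From now on $\varepsilon_t$ refers to this representation. Put $\sigma^2=E\varepsilon_0^2$ and $\kappa=\sigma^2\|\ell\|_g^2$. Integration by parts gives $E[h(\varepsilon_0)\ell(\varepsilon_0)]=Eh'(\varepsilon_0)$ for Lipschitz $h$. In particular, $E\ell(\varepsilon_0)=0$ and $E[\varepsilon_0\ell(\varepsilon_0)]=1$. By the Cauchy–Schwarz inequality $\kappa\ge1$, with equality only for Gaussian $g$.

## 4. Conditional sieve bootstrap and the power of tests

### 4.1. Local alternatives

Fix a process satisfying (A1) and (A2), and let $P_n$ be the law of $\mathbf X$. A *local function* is a centred, square integrable function $k(\varepsilon_{-r},\dots,\varepsilon_r)$ with $r<\infty$. For local functions put

$$\mathbb S_n(k)=N^{-1/2}\sum_{t=1}^Nk(\varepsilon_{t-r},\dots,\varepsilon_{t+r}),\qquad\langle k,k'\rangle=\lim_n\operatorname{cov}(\mathbb S_n(k),\mathbb S_n(k')).$$

Let $\mathcal H$ be the Hilbert space obtained by factoring out null elements and completing. We say that statistics $t_n$ are asymptotically linear with *influence* $k\in\mathcal H$ if, for some local functions $k_i\to k$,

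$$\lim_i\limsup_n\mathbb P\big[|t_n(\mathbf X)-\mathbb S_n(k_i)|>c\big]=0\quad\text{for all }c>0.$$

This then holds for every sequence of local functions tending to $k$. Centring or rescaling a statistic by constants does not change its p-value, so these constants need not be known.

The scores for perturbing $g$ are the centred functions of $\varepsilon_0$, which form a closed subspace $\mathcal T_0$. The scores for perturbing the filter are $s_j=\ell(\varepsilon_0)\varepsilon_{-j}$, $j\ne0$. Their closed span $\mathcal T_1$ is orthogonal to $\mathcal T_0$. Let $k^\perp$ be the component of $k$ orthogonal to the tangent space $\mathcal T_0\oplus\mathcal T_1$.

**Theorem 4.1.** *Assume (A1)–(A3) and $\nu\to\infty$. Let $t_n$ have influence $k$, with $k^\perp\ne0$. Let $Q_n$ be laws on $\mathbb R^n$ such that $\log(dQ_n/dP_n)+\frac12\|\lambda\|^2$ has influence $\lambda\in\mathcal H$. If the data have law $Q_n$, then for $0<\alpha<1$*

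$$\mathbb P[\mathrm{pv}\le\alpha]\to\mathbb P\Big[G+\frac{\langle\lambda,k^\perp\rangle}{\|k^\perp\|}>z_\alpha\Big],$$

*where $G$ is standard normal and $z_\alpha$ is its upper $\alpha$-quantile.*

The proof is in Section 5.5.

**Remark 4.1.** The resampling removes the nuisance component of the statistic automatically. If $\lambda^\perp\neq0$, any statistic with $k^\perp$ a positive multiple of $\lambda^\perp$ has limiting power $\mathbb P[G+\|\lambda^\perp\|>z_\alpha]$. This is the semiparametric power envelope (Choi *et al.* 1996). Indeed, by the Neyman–Pearson lemma, no test that keeps its level in the tangent direction $\lambda-\lambda^\perp$ can do better. A similar projection effect is known for ranks (Hallin and Werker 2003).

### 4.2. Fixed alternatives

Let $\mathcal L$ be the set of laws of finite moving averages of i.i.d. variables, with arbitrary mean. Closures of such sets are studied by Bickel and Bühlmann (1997). Metrize weak convergence on $\mathbb R^{\mathbb Z}$ by
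$$\operatorname{dist}(P,P')=\sum_i2^{-i}|Pf_i-P'f_i|,$$
where $\{f_i\}$ is a convergence-determining sequence of Lipschitz functions of finitely many coordinates, with $|f_i|\le1$. For a finite vector $x$, let $P_x$ be the law of its periodic extension with a uniformly random origin.

**Theorem 4.2.** *Let $\{X_t\}$ be any stationary ergodic process with law $P$ and finite variance, and assume only (2.1). Then $\operatorname{dist}(P_{\mathbf X^{*1}},\mathcal L)\to0$ in probability. If $P$ is outside the closure of $\mathcal L$ and $\nu\to\infty$, then the statistic $t_n(x)=\operatorname{dist}(P_x,\mathcal L)$ gives $\mathrm{pv}\to0$ in probability.*

**Proof.** The resampled stretch is $Y^*=T_{-\tilde\theta}T_a\pi_1U$ with $|a|_1\le2(2p)^{1/2}\rho=O(n^{-1/4})$. The eigenvalues of $\tilde I$ are at least $1/p$, so $|\eta|_1=O_P(p^{3/2}n^{-1/2})=o_P(1)$. Hence $\|U^\circ\|_2=O_P(e^{\sqrt{\log n}})$. The coefficients $\tilde\psi_j$ of $e^{-\tilde\theta(z)}$ satisfy $\sum(1+|j|)|\tilde\psi_j|\le e^{2\sqrt{\log n}}$. It follows that $\|Y^*-y\|_2\to0$ in probability, where
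$$y_t=\bar U+\sum_{|j|\le p}\tilde\psi_j(\pi_1U^\circ)_{t-j}.$$

Condition on $\mathbf X$ and $\eta$. Let $P'\in\mathcal L$ be the law of the same moving average driven by independent draws from $\{U_t^\circ\}_{t\in M}$. Fix $i$. For all but $O(pN)$ pairs of origins, the two values of $f_i$ depend on disjoint sets of $O(p)$ positions in $M$. Drawing $O(p)$ items with and without replacement differ by $O(p^2/N)$ in total variation. So the conditional mean of $(P_yf_i-P'f_i)^2$ is $O(p^2/N)=o(1)$. Since $m/n\to0$, the first assertion follows.

By the ergodic theorem, $t^0\to\operatorname{dist}(P,\mathcal L)$. If this limit is positive, then $E[\mathrm{pv}]\le(\nu+1)^{-1}+\mathbb P[t^1\ge t^0]\to0$. □

## 5. Proofs

We first outline the proof of Theorem 3.1. After filtering with the true coefficients, the data can be replaced by a vector $\xi$ whose coordinates in $M$ are i.i.d. (Section 5.1). The estimation error $A(\xi)$ is close to a linear function of the score of $\xi$ (Section 5.2). From this we deduce that the pair formed by the perturbed residuals and the estimation error has nearly the law of $(\xi,\eta)$ (Sections 5.3 and 5.4). That law is invariant under permutations of $M$, and the data are recovered from the pair by the formula that produces the resamples.

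Assume (A1)–(A3) and (3.2) throughout. The scheme commutes with adding a constant, so we take $\mu=0$. The constants $C,c>0$ do not depend on $n$. Put $\delta=L^{-\gamma}+L\tau^{1/2}+p^{-1}$. By (2.1) and (A3),

$$n^{1/2}p^{-\beta}+p^{1/2}\delta+Lp^2n^{-1/2}=O(n^{-c}). \tag{5.1}$$

Call a weakly differentiable function $f$ on a Euclidean space *regular* if $\int\{|f|+(1+|y|)|\nabla f|\}\,dy<\infty$. By truncation and mollification, smooth functions of compact support are dense for this norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

### 5.1. Reduction to a circular model

**Lemma 5.1.** *Let $Q$ be a $\mathbb Z\times\mathbb Z$ matrix with finitely many non-zero rows and $\|Q\|_{HS}\le1/2$. Then $\varepsilon=\{\varepsilon_t\}_{t\in\mathbb Z}$ satisfies $d_{TV}(\varepsilon+Q\varepsilon,\varepsilon)\le C\|Q\|_{HS}$.*

**Proof.** Let $\Theta_s$ be an affine flow with velocity field $v$ and Jacobian $\mathcal J_s$. For smooth $f$, the derivative of $f(\Theta_s)\mathcal J_s$ in $s$ is $\operatorname{div}(fv)(\Theta_s)\mathcal J_s$. Hence
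$$\int|f(\Theta_1)\mathcal J_1-f|\le\int|\operatorname{div}(fv)|,$$
and this extends by density to regular $f$.

Let $F$ index the non-zero rows of $Q$, and put $O=\log(\mathrm{Id}+Q)$. The rows of $O$ outside $F$ vanish, and $\|O\|_{HS}\le2\|Q\|_{HS}$. Given the innovations outside $F$, $e^{sO}$ is an affine flow on $\mathbb R^F$. Taking $f=g^{\otimes F}$ gives
$$d_{TV}(\varepsilon+Q\varepsilon,\varepsilon)\le E\Big|\sum_{t,u}O_{tu}\{\ell(\varepsilon_t)\varepsilon_u-1_{[t=u]}\}\Big|.$$
The variables in braces are centred and have bounded variance. Two of them are uncorrelated unless their index sets $\{t,u\}$ coincide. The bound follows. □

Let $\theta^p$ be the restriction of $\theta$ to $J$, and let $\Phi=e^{\theta^p(S)}$.

**Lemma 5.2.** *For large $n$ there is a random vector $(D',\xi)\in\mathbb R^m\times\mathbb R^N$, linear in finitely many innovations, with the following properties.*

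*(i) $d_{TV}((D,\Phi Y),(D',\xi))\to0$ and $E|\Phi Y-\xi|^2\to0$.*

*(ii) $\xi_t=\varepsilon_t$ for $t\in M$. The vector $D'$ and the other coordinates of $\xi$ depend only on $\{\varepsilon_t\}_{t\notin M}$. Also $E\xi_t^4\le C$ for all $t$.*

*(iii) $(D',\xi)$ has a regular density $f(d,y)$, and $-(\nabla_yf/f)(D',\xi)=E[\zeta\mid D',\xi]$. Here $\zeta_t=\ell(\varepsilon_t)$ for $t\in M$, and $E\zeta_t^2\le C$ for all $t$.*

**Proof.** Let $\psi'$ and $\phi'$ be the series $e^{-\theta}$ and $e^\theta$ truncated to $|j|\le p/2$. Define $(D',Y')$ like $(D,Y)$, with $\psi'$ in place of $\psi$. With $\varepsilon^N=(\varepsilon_1,\dots,\varepsilon_N)$, put
$$\xi=\varepsilon^N+\phi'(S)\{Y'-\psi'(S)\varepsilon^N\}.$$
The vector in braces is supported on the first and last $\lfloor p/2\rfloor$ coordinates, and it involves no $\varepsilon_t$ with $t\in M$. This and the summability of the filters give (ii).

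Write $(D,\Phi Y)=\Lambda\varepsilon$ and $(D',\xi)=\Lambda'\varepsilon$. Without the truncations, both vectors would equal $(D,e^{\theta(S)}Y)$. Each truncation costs $O(p^{-\beta})$ in operator norm, and the matrices have $n$ rows. Thus
$$\|\Lambda-\Lambda'\|_{HS}=O(n^{1/2}p^{-\beta})\to0,$$
which proves the second part of (i).

The spectral density of $X_t$ is bounded below and $\|\Phi^{-1}\|\le C$. So $\Lambda\Lambda^\top\ge c\,\mathrm{Id}$, and the same holds for $\Lambda'$ when $n$ is large. The right inverse $\Lambda^+=\Lambda'^\top(\Lambda'\Lambda'^\top)^{-1}$ of $\Lambda'$ therefore has bounded norm, and it has finitely many non-zero rows. Since
$$\Lambda=\Lambda'\{\mathrm{Id}+\Lambda^+(\Lambda-\Lambda')\},$$
Lemma 5.1 gives the first part of (i).

For a smooth test function $w$, integration by parts in the innovations gives
$$E[\nabla w(\Lambda'\varepsilon)]=E[w(\Lambda'\varepsilon)\,(\Lambda^+)^\top\ell(\varepsilon)],$$
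where $\ell$ acts on each coordinate. This identifies the weak gradient of $f$, and regularity follows from the Cauchy–Schwarz inequality. Let $\zeta$ consist of the last $N$ coordinates of $(\Lambda^+)^\top\ell(\varepsilon)$. By (ii), $\Lambda'$ is block diagonal with an identity block on $M$, and so is $\Lambda^+$. This proves (iii). □

Let $Z$ be obtained from $\xi$ by replacing the $2p$ coordinates outside $M$ with fresh independent draws from $g$. Then $Z$ has i.i.d. coordinates and is independent of $D'$.

### 5.2. Expansions and pilot estimates

Let $H_h(y)$ be the Jacobian matrix of $a\mapsto\Gamma_h(T_ay)$ at $a=0$. By the group property, the Jacobian at $a$ is $H_h(T_ay)$. Differentiating (2.2) gives

$$H_h(y)_{jk}=\frac1N\sum_t\{h'(y_t^\circ)y^\circ_{t-j}y^\circ_{t-k}+h(y_t^\circ)y^\circ_{t-j-k}\}. \tag{5.2}$$

Define a matrix $I_h$ and a random vector $\Sigma_h$ by
$$(I_ha)_j=\sigma^2E[h'(\varepsilon_0)]\,a_j+E[\varepsilon_0h(\varepsilon_0)]\,a_{-j},\qquad(\Sigma_h)_j=\frac1N\sum_t\{h(Z_t)-Eh(\varepsilon_0)\}Z_{t-j},$$
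where $h$ is held fixed in the expectations. The summands of $(\Sigma_h)_j$ are uncorrelated. So for every fixed $h\in L^2(g)$,

$$E|\Sigma_h|^2\le2p\sigma^2\|h\|_g^2/N. \tag{5.3}$$

**Lemma 5.3.** *The following statements hold for any $L\ge1$. In (i) and (ii), $h\in\mathcal S_L$ may be random but is independent of $Z$.*

*(i) $E|\Gamma_h(\xi)-\Sigma_h|\le CLp^2/N$.*

*(ii) $E\|H_h(\xi)-I_h\|\le CLpN^{-1/2}$.*

*(iii) With probability tending to one, for all $h\in\mathcal S_L$ and all $a,w\in\mathbb R^J$ with $|a|_1\le1$,*
$$\|B_w\xi\|_2\le C|w|,\qquad|\{H_h(T_a\xi)-H_h(\xi)\}w|\le CL|a|_1|w|_1.$$

**Proof.** By Lemma 5.2(ii), $E\bar\xi^4\le CN^{-2}$.

(i) Adding a constant to $h$ does not change $\Gamma_h$. So we may assume $Eh(\varepsilon_0)=0$ and $h\in\mathcal S_{CL}$. The $j$th coordinate of $\Gamma_h(\xi)$ is $N^{-1}\sum_th(\xi_t-\bar\xi)(\xi_{t-j}-\bar\xi)$. Replace $\xi_t$ and $\xi_{t-j}$ by $Z_t$ and $Z_{t-j}$. At most $4p$ terms change, at an expected cost $O(Lp/N)$.

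Now expand in $\bar\xi$. The constant term is $(\Sigma_h)_j$. The linear term is
$$-\bar\xi\,\frac1N\sum_t\{h'(Z_t)Z_{t-j}+h(Z_t)\}.$$
Given $h$, this average is centred and has variance $O(L^2/N)$. The remainder is at most $CL\bar\xi^2(1+\|Z\|_1+|\bar\xi|)$. So the linear term and the remainder both have expected modulus $O(L/N)$. Summing over $j$ proves (i).

(ii) Replacing $\xi^\circ$ by $Z$ in (5.2) costs $O(LN^{-1/2})$ in mean. Given $h$, the resulting average has mean $(I_h)_{jk}$. Its variance is $O(L^2/N)$, because each term is independent of all but a bounded number of the others. Thus each entry of $H_h(\xi)-I_h$ is the sum of a term with second moment $O(L^2/N)$ and a replacement error. The replacement errors also have second moment $O(L^2/N)$ for the $O(p)$ boundary terms, and the part due to centring is bounded, for all $j,k$ at once, by $CL|\bar\xi|(1+\|Z\|_2^2+\bar\xi^2)$. Bounding the operator norm by the Hilbert–Schmidt norm proves (ii).

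(iii) The argument for (ii) shows that the matrix with entries $N^{-1}\sum_t\xi^\circ_{t-j}\xi^\circ_{t-k}$ is $\sigma^2\mathrm{Id}+o_P(1)$ in operator norm. This gives the first bound. Also $\|\xi^\circ\|_4\le C$ with probability tending to one. Work on these events, and put $x=\xi^\circ$ and $y=T_ax$. Circular filters commute, and on centred vectors $T_a-\mathrm{Id}$ has norm at most $2|a|_1$ for each $\|\cdot\|_q$. Hence
$$\|y-x\|_4\le C|a|_1,\quad\|B_uy\|_2\le C|u|,\quad\|B_u(y-x)\|_2\le C|a|_1|u|,\quad\|B_wy\|_4\le C|w|_1.$$

By (5.2), $u\cdot H_h(y)w$ is the average over $t$ of $h'(y)(B_uy)(B_wy)+h(y)B_wB_uy$. Change $y$ to $x$ in one factor at a time. By Hölder's inequality, changing $h'(y)$ costs at most
$$L\|y-x\|_4\|B_uy\|_2\|B_wy\|_4\le CL|a|_1|u||w|_1.$$
The other four changes obey the same bound, by the Cauchy–Schwarz inequality and $\|B_wv\|_2\le|w|_1\|v\|_2$. Take the supremum over $|u|=1$. □

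Let $V_0$ be the even subspace of $\mathbb R^J$ if $g$ is Gaussian, and $V_0=\mathbb R^J$ otherwise. In both cases $\theta^p\in V_0$.

**Lemma 5.4.** *We have $\mathbb P[V=V_0]\to1$, and*
$$|\tilde\theta-\theta^p|=O_P(\tau),\qquad\|\tilde\ell-\ell\|_g+|\tilde\kappa-\kappa|=O_P(\delta).$$

**Proof.** *Step 1: the subspace.* By the Efron–Stein inequality, $m^{-1}\sum_te^{isD_t}$ has variance $O(1/m)$ uniformly in $s\in[0,1]$. The sample mean and variance are $m^{1/2}$-consistent. So for Gaussian $g$ the integral in (P1) is $O_P(m^{-1/2})$.

For any $g$ the integral converges to its population version. If that is zero, then $X_0$ has the moments of a normal law and is normal. By Cramér's decomposition theorem, $g$ is then Gaussian. Hence $\mathbb P[V=V_0]\to1$.

*Step 2: consistency.* The construction of Lemma 5.2 and the bounds of Lemma 5.3 apply equally to the stretch $D$, with $m$ in place of $N$. For the rest of this proof, $\xi$ and $Z$ are the resulting vectors of length $m$. We couple them with $D$ so that $T_{\theta^p}D^\circ=\xi^\circ$ with probability tending to one.

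The real and imaginary parts of $h_s$ lie in $\mathcal S_1$. By Lemma 5.3(i) and (5.3),

$$\int_0^1|\Gamma_{h_s}(\xi)|\,ds=O_P\big((p/m)^{1/2}\big)=o_P(\tau). \tag{5.4}$$

So $\theta^p$ is feasible in (P2) with probability tending to one. In that case $\tilde\theta$ lies in the set $\mathcal K$ of sequences $\{\vartheta_j\}_{j\ne0}$ with $|\vartheta|_*\le|\theta|_*$, restricted to even sequences if $g$ is Gaussian. This set is compact in $\ell^1$.

Let $X^\vartheta$ be the result of applying the filter $e^\vartheta$ to $\{X_t\}$. For each fixed $j\ne0$,
$$\Gamma_{h_s}(T_\vartheta D)_j\to E[e^{isX_0^\vartheta}X_{-j}^\vartheta]\quad\text{in probability, uniformly in }\vartheta\in\mathcal K,\ s\in[0,1].$$
Indeed, the ergodic theorem gives convergence for each $s$ and each finite filter. Both sides are Lipschitz in $s$ and in the filter coefficients on bounded subsets of $\ell^1$, with constant $O_P(1)$. Compactness then gives uniformity. Consequently $q(\tilde\theta)\to0$ in probability, where
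$$q(\vartheta)=\sum_{j\ne0}2^{-|j|}\int_0^1\big|E[e^{isX_0^\vartheta}X_{-j}^\vartheta]\big|\,ds$$
is continuous on $\mathcal K$.

We claim that $q(\vartheta)=0$ forces $\vartheta=\theta$. Put $a=\vartheta-\theta$ and $e^{a(z)}=\sum b_kz^k$, so that $X_t^\vartheta=\sum b_k\varepsilon_{t-k}$. Differentiation at $s=0$ shows that $X^\vartheta$ is uncorrelated. So $|e^a|$ is constant on the circle, and $a$ is odd. For Gaussian $g$, $a$ is also even and hence zero.

Suppose now that $a\ne0$. Then infinitely many $b_k$ are non-zero, because a trigonometric polynomial of modulus one is a monomial, whereas $e^a$ is non-constant and has winding number zero. Since $a$ is odd, $\varepsilon_t=\sum_kb_kX^\vartheta_{t+k}$. Therefore
$$E[e^{isX_0^\vartheta}\varepsilon_{-k}]=b_kE[e^{isX_0^\vartheta}X_0^\vartheta],\qquad 0\le s\le1.$$
Let $\chi$ and $\chi_\vartheta$ be the logarithmic derivatives of the characteristic functions of $\varepsilon_0$ and $X_0^\vartheta$. For small $s$ the display says that $\chi(b_ks)=b_k\chi_\vartheta(s)$ for every $k$. Divide by $b_k$ and let $b_k\to0$ through non-zero values. This gives $\chi_\vartheta(s)=-\sigma^2s$. Hence $\chi(u)=-\sigma^2u$ near zero, and $g$ is Gaussian, a case already settled.

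The claim follows, and with it $|\tilde\theta-\theta|_1\to0$ in probability.

*Step 3: the rate.* Let $\varphi$ be the characteristic function of $\varepsilon_0$. The matrix $I_{h_s}$ multiplies even vectors by $i\{\sigma^2s\varphi(s)-\varphi'(s)\}$ and odd vectors by $i\{\sigma^2s\varphi(s)+\varphi'(s)\}$. The first factor is non-zero for small $s>0$. The second vanishes on $[0,1]$ only for Gaussian $g$. Thus
$$\int_0^1|I_{h_s}a|\,ds\ge c|a|\qquad\text{for all }a\in V_0.$$

Take $a=\tilde\theta-\theta^p$ and expand $\Gamma_{h_s}(T_a\xi)$ about $a=0$. By (P2), (5.4) and Lemma 5.3(ii) and (iii),
$$c|a|\le O_P(\tau)+o_P(1)|a|+C|a|_1^2$$
with probability tending to one. Since $|a|_*\le2|\theta|_*$, we have $|a|_1\le(2k)^{1/2}|a|+Ck^{-2}$ for every integer $k\geq1$. The choice $k=\lceil|a|^{-1/2}\rceil$ gives $|a|_1^2\le C|a|^{3/2}=o_P(1)|a|$. Hence $|a|=O_P(\tau)$.

*Step 4: the score.* By Lemma 5.3(iii),
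$$\|\tilde\varepsilon-Z\|_2\le e^{|a|_1}\|B_a\xi\|_2+\|\xi^\circ-Z\|_2=O_P(\tau).$$
For $h\in\mathcal S_L$ put $k_h=2h'-h^2$. Then $|k_h'(x)|\le CL^2(1+|x|)$ almost everywhere, and
$$Ek_h(\varepsilon_0)=\|\ell\|_g^2-\|h-\ell\|_g^2.$$
Let $F$ be the distribution function of $g$, and $F_m$ the empirical distribution function of $Z$. Then
$$\sup_{h\in\mathcal S_L}\Big|\frac1m\sum_tk_h(\tilde\varepsilon_t)-Ek_h(\varepsilon_0)\Big|\le O_P(L^2\tau)+CL^2\int(1+|x|)|F_m(x)-F(x)|\,dx.$$
The fourth moment gives $E|F_m(x)-F(x)|\le C\min\{m^{-1/2}(1+|x|)^{-2},(1+|x|)^{-4}\}$. So the integral is $O_P(m^{-1/2}\log m)=O_P(\tau)$.

By (A2), it follows that $\|\tilde\ell-\ell\|_g^2=O_P(L^{-2\gamma}+L^2\tau)$, and that the maximum in (P3) differs from $\|\ell\|_g^2$ by a term of the same order. Finally, $\|\tilde\varepsilon\|_2^2=\sigma^2+O_P(\tau)$. Since $\kappa\ge1$, the lower bound $1+1/p$ adds an error of at most $1/p$ to $\tilde\kappa$. □

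### 5.3. A rotation inequality

In this subsection $V$, $\tilde I$ and the Borel map $A:\mathbb R^N\to V$ are fixed, with $|A|\le\rho$ and $R(y)=T_{A(y)}y$. The argument uses the quarter-turn interpolation of Maurey and Pisier (Pisier 1986), and a factorization into shears as in hybrid Monte Carlo (Duane *et al.* 1987).

**Lemma 5.5.** *Let $\xi$ have a regular density $f$ on $\mathbb R^N$. Let $\eta$ be an independent centred Gaussian vector in $V$ with covariance $(N\tilde I)^{-1}$. Suppose that $\mathcal R$ is a Borel set such that*

$$A(T_{-a}r)=a\qquad\text{for all }r\in\mathcal R,\ a\in V,\ |a|\le\rho. \tag{5.5}$$

*Put*
$$\mathcal G=\{(y,v):R(y)\in\mathcal R,\ |A(y)|^2+|v|^2\le\rho^2\},\qquad\Delta_j(y)=\frac1N\Big\{1-\frac{\nabla f(y)}{f(y)}\cdot S^jy^\circ\Big\}.$$
*If $\lambda_{\min}$ is the least eigenvalue of $\tilde I$ on $V$, then*
$$d_{TV}\big((T_{A(\xi)+\eta}\xi,\,A(\xi)),\ (\xi,\eta)\big)\le\mathbb P[(\xi,\eta)\notin\mathcal G]+\Big(\frac N{\lambda_{\min}}\Big)^{1/2}E\big[|\Pi\Delta(\xi)+\tilde IA(\xi)|\,1_{[R(\xi)\in\mathcal R]}\big].$$

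**Proof.** By (5.5), each point of $\mathcal G$ has a unique representation $(T_{-a}r,v)$ with $r\in\mathcal R$ and $|a|^2+|v|^2\le\rho^2$. Define
$$a_s=a\cos s-v\sin s,\qquad v_s=a\sin s+v\cos s,\qquad\Theta_s(T_{-a}r,v)=(T_{-a_s}r,v_s).$$
The maps $\Theta_s$ form a group of bijections of $\mathcal G$, and $\Theta_{\pi/2}(y,v)=(T_{A(y)+v}y,A(y))$.

We first find their effect on Lebesgue measure. For $0\le s\le\pi/2$ consider the maps
$$(y,v)\mapsto(y,\ v+\tan(s/2)A(y)),\qquad(y,v)\mapsto(T_{v\sin s}\,y,\ v).$$
Substitution shows that on $\mathcal G$, $\Theta_s$ is the first map, followed by the second, followed by the first again. By Fubini's theorem, the first map preserves Lebesgue measure, and the second has Jacobian $\det T_{v\sin s}$. Hence, with $\mathcal J_s=\det T_{a-a_s}$,

$$\int_{\mathcal G}u(\Theta_s)\,\mathcal J_s=\int_{\mathcal G}u\qquad\text{for all Borel }u\ge0. \tag{5.6}$$

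Let $w(y,v)=f(y)\varphi(v)$, where $\varphi$ is the density of $\eta$. Along a trajectory $(y_s,v_s)$ we have $\dot y_s=B_{v_s}y_s$, $\dot v_s=A(y_s)$ and $\dot{\mathcal J}_s=\mathcal J_s\operatorname{tr}B_{v_s}$. Also $\operatorname{tr}B_v=-\sum_jv_j$. For smooth $f$, therefore, the derivative of $w(\Theta_s)\mathcal J_s$ in $s$ is $\dot w(\Theta_s)\mathcal J_s$, where
$$\dot w(y,v)=\varphi(v)\Big\{\nabla f(y)\cdot B_vy-f(y)\sum_jv_j-Nf(y)\,v\cdot\tilde IA(y)\Big\}.$$
Integrating over $s$ and using (5.6), we obtain

$$\int_{\mathcal G}|w(\Theta_{\pi/2})\mathcal J_{\pi/2}-w|\le\frac\pi2\int_{\mathcal G}|\dot w|. \tag{5.7}$$

Both sides are continuous in $f$ for the norm defining regularity. So (5.7) holds for the given density, for which $\dot w=-Nw\,v\cdot(\Delta+\tilde IA)$.

By (5.6), the left side of (5.7) is the variation norm of the difference between the measure $1_{\mathcal G}w$ and its image under $\Theta_{\pi/2}$. The distance in the lemma is at most half of this, plus the probability of the complement of $\mathcal G$. To finish, integrate out $v$ using $E|\eta\cdot x|\le(N\lambda_{\min})^{-1/2}|\Pi x|$. □

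### 5.4. Proof of Theorem 3.1

The sequence $(\mathbf X,\mathbf X^{*1},\dots)$ arises from $(D,\Phi Y)$ through a Markov kernel. By Lemma 5.2(i), we may therefore run the scheme on the data $(D',\Phi^{-1}\xi)$, at a cost $o(1)$ in total variation. The pilot estimates are now functions of $D'$ and are independent of $Z$. Write $\Gamma=\Gamma_{\tilde\ell}$.

*Step 1: the estimating equation.* Let $\Omega$ be the event
$$V=V_0,\qquad|\tilde\theta-\theta^p|\le\rho/2,\qquad\|\tilde\ell-\ell\|_g+|\tilde\kappa-\kappa|\le\delta\log n.$$
It depends only on $D'$, and $\mathbb P[\Omega]\to1$ by Lemma 5.4. The eigenvalues of $\tilde I$ are $\tilde\kappa+1$ on even vectors and $\tilde\kappa-1$ on odd vectors. So on $\Omega$, for large $n$, its eigenvalues on $V$ lie in $[c,C]$. The identities $Eh'(\varepsilon_0)=E[h(\varepsilon_0)\ell(\varepsilon_0)]$ and $E[\varepsilon_0\ell(\varepsilon_0)]=1$ give $\|I_{\tilde\ell}-\tilde I\|\le C\delta\log n$ on $\Omega$.

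By Lemma 5.3(i), (5.3) and (5.1),

$$E[1_\Omega|\Gamma(\xi)-\Sigma_\ell|]\le C\{Lp^2/N+(p/N)^{1/2}\delta\log n\}=o(N^{-1/2}). \tag{5.8}$$

Put $\omega=(\delta+Lp\rho)\log^2n$. Then $N^{1/2}\omega\rho\to0$ by (5.1). By Lemma 5.3(ii) and (iii), with probability tending to one,

$$\sup_{|a|\le3\rho}\|H_{\tilde\ell}(T_a\xi)-\tilde I\|\le\omega. \tag{5.9}$$

Define
$$\mathcal R=\{r:\ |\Pi\Gamma(T_ar)-\tilde Ia|\le\omega|a|\ \text{ for all }a\in V\text{ with }|a|\le2\rho\}.$$
On $\Omega$ and for large $n$, this set satisfies (5.5). Indeed, if $r\in\mathcal R$, then $a=0$ is the only zero of $\Pi\Gamma(T_ar)$ in $V$ with $|a|\le2\rho$. Moreover,

$$R(\xi)\in\mathcal R\quad\text{implies}\quad|\Pi\Gamma(\xi)+\tilde IA(\xi)|\le\omega\rho=o(N^{-1/2}). \tag{5.10}$$

By (5.3) and (5.8), $|\Gamma(\xi)|=O_P((p/N)^{1/2})=o_P(\rho)$. Together with (5.9), this shows that $a\mapsto a-\tilde I^{-1}\Pi\Gamma(T_a\xi)$ is, with probability tending to one, a contraction of the ball of radius $\rho$ in $V$. Its fixed point is $A(\xi)$, and $|A(\xi)|=O_P((p/N)^{1/2})$. By (5.9), $R(\xi)\in\mathcal R$. Since also $|\eta|=O_P((p/N)^{1/2})$, we get $\mathbb P[(\xi,\eta)\in\mathcal G]\to1$.

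*Step 2: the rotation.* We apply Lemma 5.5 conditionally on $D'$. By Lemma 5.2(iii) and Fubini's theorem, the conditional density of $\xi$ is almost surely regular, and $\Delta(\xi)=E[\Delta'\mid D',\xi]$ with
$$\Delta_j'=\frac1N\Big(1+\sum_t\zeta_t\xi_{t-j}\Big)-\bar\zeta\,\bar\xi.$$
All but $4p$ terms of the sum equal $\ell(Z_t)Z_{t-j}$, and $E|\bar\zeta\bar\xi|\le C/N$. Hence $E|\Delta'-\Sigma_\ell|\le Cp^2/N$. By conditional Jensen's inequality and (5.8),
$$E[1_\Omega|\Delta(\xi)-\Gamma(\xi)|]=o(N^{-1/2}).$$
With (5.10), this shows that the bound of Lemma 5.5, integrated over $\Omega$, tends to zero. Writing $u=T_{A(\xi)+\eta}\xi$, we conclude that

$$d_{TV}\big((D',u,A(\xi)),\ (D',\xi,\eta)\big)\to0. \tag{5.11}$$

*Step 3: exchangeability.* The map $K=\Phi^{-1}T_{\theta^p}$ multiplies the mean of a vector by a constant and leaves the centred part unchanged. So it commutes with every $T_a$, with permutations and with $R$, and $A\circ K=A$.

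We have $Y=KT_{-\theta^p}\xi$. By (5.5) and Step 1, with probability tending to one,
$$\hat\theta=\theta^p+A(\xi),\qquad U=Ku,\qquad R(u)=R(\xi).$$
Let $\pi_0$ be the identity. On this event the data and the resamples are the vectors
$$\big(D',\ \Phi^{-1}T_{-A(\xi)}R(\pi_bu)\big),\qquad b=0,1,2,\dots$$
The permutations are independent of everything else. By (5.11), the whole sequence is therefore within $o(1)$ in total variation of

$$\mathbf W^b=\big(D',\ \Phi^{-1}T_{-\eta}R(\pi_b\xi)\big),\qquad b=0,1,2,\dots \tag{5.12}$$

The variables $\{\xi_t\}_{t\in M}$ are i.i.d. They are independent of $D'$, $\eta$ and the remaining coordinates of $\xi$ taken together. So the law of (5.12) does not change if $\xi$ is replaced by $\pi\xi$, where $\pi$ is a further independent uniform permutation of $M$. The permutations $\pi_b\pi$, $b\ge0$, are i.i.d. Hence (5.12) is exchangeable, and $\mathfrak e_n\to0$. □

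### 5.5. Proof of Theorem 4.1

For a local function $k$ and $y\in\mathbb R^N$, put $W(k;y)=N^{-1/2}\sum_tk(y_{t-r},\dots,y_{t+r})$. Call $k$ smooth if it is bounded and has bounded continuous derivatives up to order two. Smooth local functions are dense in $\mathcal H$.

For smooth $k$, Lemma 5.2(i) and (ii) give $\mathbb S_n(k)-W(k;\Phi Y)=o_P(1)$. So in the definition of influence we may take $k_i$ smooth and replace $\mathbb S_n(k_i)$ by $W(k_i;\Phi Y)$, which is a function of the data. The approximation then carries over to each $\mathbf W^b$ in (5.12), because $d_{TV}(\mathbf W^b,\mathbf X)\to0$. For $\mathbf W^b$, the role of $\Phi Y$ is played by
$$\xi^b=T_{A(\pi_b\xi)-\eta}\,\pi_b\xi.$$

*Step 1: expansion.* Let $k$ be smooth and local. The gradient of $a\mapsto N^{-1/2}W(k;T_a\xi)$ at zero has coordinates
$$\frac1N\sum_t\sum_{|i|\le r}\partial_ik(\xi_{t-r},\dots,\xi_{t+r})\,\xi^\circ_{t+i-j}.$$
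As in Lemma 5.3(ii), each coordinate is within $CN^{-1/2}$ in mean of
$$d_j=\sum_iE[(\partial_ik)\,\varepsilon_{i-j}]=\sum_iE[k\,\ell(\varepsilon_i)\varepsilon_{i-j}]=\langle k,s_j\rangle.$$
Note that $d_j=0$ for $|j|>2r$. The second-order Taylor remainder of $W(k;T_a\xi)$ is $O_P(N^{1/2}|a|_1^2)$. So for any random $a$ with $|a|=O_P((p/N)^{1/2})$,

$$W(k;T_a\xi)=W(k;Z)+N^{1/2}d\cdot a+O_P(p^2N^{-1/2}). \tag{5.13}$$

By (5.8) and (5.10), $A(\xi)=-\tilde I^{-1}\Pi\Sigma_\ell+o_P(N^{-1/2})$, and $N^{1/2}(\Sigma_\ell)_j=W(s_j;Z)$. The Gram matrix $I$ of the scores is
$$\langle s_j,s_i\rangle=\kappa1_{[j=i]}+1_{[j=-i]}.$$
In the Gaussian case $s_j=s_{-j}$ in $\mathcal H$, so that $d\in V_0$ in all cases. With the inverse taken on $V_0$, the projection of $k$ onto $\mathcal T_1$ is the local function $k_1=\sum_j(I^{-1}d)_js_j$. Since $\tilde\kappa\to\kappa$ in probability,
$$N^{1/2}d\cdot A(\xi)=-W(k_1;Z)+o_P(1).$$

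The projection of $k$ onto $\mathcal T_0$ is $k_0(x)=\sum_iE[k\mid\varepsilon_i=x]$, and $W(k_0;\pi_bZ)$ does not depend on $b$. The triple $(D',\pi_b\xi,\pi_bZ)$ has the same law for every $b$. So (5.13) gives, with $k^\perp=k-k_0-k_1$,

$$W(k;\xi^b)=W(k^\perp;\pi_bZ)+\{W(k_0;Z)-N^{1/2}d\cdot\eta\}+o_P(1). \tag{5.14}$$

The term in braces is common to all $b$.

*Step 2: joint normality.* Fix finitely many local functions and finitely many values of $b$, and condition on the permutations. The covariance of $W(k;\pi_bZ)$ and $W(k';\pi_{b'}Z)$ is $\langle k,k'\rangle$ if $b=b'$ and $n$ is large.

If $b\ne b'$, the covariance tends in probability to $\langle k_0,k_0'\rangle$. To see this, subtract from $k$ and $k'$ their conditional expectations given single coordinates. The remaining summands are uncorrelated unless their windows share at least two coordinates of $Z$. The expected number of such pairs of windows is $O(p)=o(N)$, because two nearby positions in $M$ remain nearby after a uniform permutation with probability $O(1/N)$.

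The summands have a dependency graph of bounded degree. For bounded functions, the joint cumulants of order $q\ge3$ are therefore $O(N^{1-q/2})$, as in Janson (1988), and the sums are jointly asymptotically normal. Truncation extends this to square integrable local functions. The variables $N^{1/2}d\cdot\eta$ are jointly asymptotically normal and are independent of $Z$ and the permutations.

*Step 3: conclusion.* Apply (5.14) to smooth approximations of the influences $k$ and $\lambda$ in the theorem, and pass to the limit. Return from (5.12) to the actual resamples by the total variation bound of Section 5.4. Under $P_n$, for each fixed $q$, we obtain
$$(t^0-t^b)_{1\le b\le q}\ \xrightarrow{d}\ \|k^\perp\|\,(G_0-G_b)_{1\le b\le q},$$
where the $G_b$ are independent standard normal variables. The log-likelihood ratio converges jointly to a normal variable with mean $-\|\lambda\|^2/2$ and variance $\|\lambda\|^2$. Its covariance with $G_0$ is $\vartheta=\langle\lambda,k^\perp\rangle/\|k^\perp\|$, and its covariance with the other $G_b$ is zero.

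The resampling kernel is the same under $P_n$ and $Q_n$. By Le Cam's first and third lemmas, the same limit holds under $Q_n$ with $G_0+\vartheta$ in place of $G_0$.

Let $\mathrm{pv}_\infty=\mathbb P[t^1\ge t^0\mid\mathbf X,\eta]$, and let $\bar F$ be the standard normal tail function. The resamples are conditionally i.i.d., so under $Q_n$
$$E[\mathrm{pv}_\infty^q]=\mathbb P[t^b\ge t^0\text{ for }b=1,\dots,q]\to E[\bar F(G_0+\vartheta)^q]$$
for every $q$. Hence $\mathrm{pv}_\infty$ converges in law to $\bar F(G_0+\vartheta)$. Since $\mathbb P[t^1=t^0]\to0$ and $\nu\to\infty$, we also have $\mathrm{pv}-\mathrm{pv}_\infty\to0$ in probability. The theorem follows. □
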